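# Optimizing the Floyd-Warshall Loop Nest without Relaxing Its Dependencies: Tight Bounds on Space, Recomputation and Cache Traffic

Claude

*Autonomous unpublished manuscript*

Index terms: Cache-Oblivious Algorithms, Floyd-Warshall Algorithm, Gaussian Elimination Paradigm, In-Place Algorithms, Recomputation, Lower Bounds

## Abstract

In this paper, we determine the cost of making the Floyd-Warshall loop nest cache-efficient when none of its dependencies may be relaxed. For problem size $N$ and cache size $C$, Park, Penner and Prasanna obtained optimal traffic $O(N^3/\sqrt C)$ in place, using properties of the min operation. We treat the update function as a black box and the values as indivisible. In this model we characterize, up to constant factors, all achievable combinations of extra space $S$, repeated evaluations $R$, and traffic $Q$.

Three consequences follow. First, three extra cells and at most $4N^3$ evaluations suffice for an optimal cache-oblivious implementation. The known fully general one, C-GEP, uses $\Theta(N^2)$ extra cells. Second, for $S$ between 3 and a small constant times $N^2$, optimal traffic at all cache sizes needs $R=\Theta(N^3/\sqrt S)$. Third, without recomputation the least traffic is $\Theta(N^3/\sqrt C+N^4/(S+N))$, provided $C$ is below a small constant times $N^2$.

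## 1. Introduction

The motivation for this work is the gap between optimizing an algorithm and optimizing its code. The loop nest in Figure 1 updates an entire matrix in each outer iteration. It therefore generates $\Theta(N^3)$ processor-memory traffic when the matrix is much larger than the cache. With $f(w,x,y,z)=\min(w,x+y)$, it is the Floyd-Warshall algorithm.

```
1. for k ← 1 to N
2.     for i ← 1 to N
3.         for j ← 1 to N
4.             d[i,j] ← f(d[i,j], d[i,k], d[k,j], d[k,k])
```
Figure 1: The loop nest with a general update function

Park, Penner and Prasanna [10] gave a recursive implementation of Floyd-Warshall that works in place, performs each update once, and has optimal traffic at every cache size. Its correctness rests on their Claim 1, which lets an update read operands from later iterations. This is harmless for shortest paths, but changes the answer for a general $f$. A compiler that knows nothing about $f$ cannot use it.

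The focus of this paper is how much of their result survives when every update must receive its original arguments. We call such an implementation *exact*. It may reorder updates, move values, use $S$ extra cells, and perform $R$ evaluations of $f$ beyond the necessary $N^3$.

We show that the three properties obtained in [10] cannot all be kept, and we find the complete trade-off among them (Theorem 3.5). For example, suppose that $C$ lies between a large constant and a small constant times $N^2$. The least recomputation compatible with traffic $O(N^3/\sqrt C)$ is then given by Table 1.

| Extra cells | Least $R$ |
|---|---|
| $3\le S\le\sqrt C$ | $\Theta(N^3/S)$ |
| $\sqrt C\le S\le C$ | $\Theta(N^3/\sqrt C)$ |
| $C\le S\le\delta N\sqrt C$ | $\Theta(N^3\sqrt C/S)$ |
| $S\ge 3N\sqrt C$ | $0$ |

Table 1: The cost of optimal traffic for exact implementations ($\delta>0$ is a small constant)

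The lower bounds allow arbitrary schedules and arbitrary recomputation. They do not apply to algorithms that use identities of a particular $f$, or that encode values in other forms. In particular, they are not lower bounds for the shortest paths problem itself.

Section 2 discusses related work. Section 3 gives the implementations and the matching lower bound. Section 4 derives the consequences stated above, and Section 5 concludes.

## 2. Related Work

Venkataraman, Sahni and Mukhopadhyaya gave a tiled Floyd-Warshall algorithm in [12]. The recursive algorithm of [10] is cache-oblivious in the sense of Frigo et al. [6]. Both change the intermediate values of the computation.

Chowdhury and Ramachandran studied Figure 1 as the Gaussian Elimination Paradigm [3]. Their I-GEP works in place, but is not correct for every update function. Their C-GEP is correct for every update function, and keeps the required operands in $\Theta(N^2)$ extra cells. We borrow the idea of such side tables. To our knowledge, it was not known whether a fully general, optimal cache-oblivious implementation needs quadratic extra space. We show that it does if recomputation is forbidden, and that three cells suffice otherwise.

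Fauzia et al. [5] found a three-dimensional tiling of a Floyd-Warshall code without semantic information. Splitting the iteration space by the positions of $i$ and $j$ relative to $k$ is also an established idea. It underlies Rote's three phases for the algebraic path problem [11] and the three-sweep algorithms for matrix inversion [1]. We use this split in Claim 1 and claim no novelty for it. Our upper bounds combine it with controlled recomputation.

Our lower bound uses the segment method of Hong and Kung [7], and the Loomis-Whitney inequality [9] as applied by Irony, Toledo and Tiskin [8]. These give $\Omega(N^3/\sqrt C)$ when slow memory is unbounded. Bilardi and Peserico [2] studied when one schedule can be efficient on different memory hierarchies. De Stefani and Gupta [4] showed that recomputation can reduce the traffic of certain dynamic programs. The difference in our work is that total storage is bounded, and the number of recomputations is a parameter of the bound.

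## 3. Exact Implementations of the Loop Nest

For simplicity, $N$ is a power of two and $7\le C\le N^2$ throughout. Let $x^k_{ij}$ be the value of $d[i,j]$ after iteration $k$ of Figure 1, and let $x^0_{ij}$ be the input. Write $[E]$ for 1 if $E$ holds and 0 otherwise. Then

$$x^k_{ij}=f\left(x^{k-1}_{ij},\;x^{k-[j\le k]}_{ik},\;x^{k-[i\le k]}_{kj},\;x^{k-[(i,j)\le_{\rm lex}(k,k)]}_{kk}\right).\tag{1}$$

The machine has $N^2+S$ cells, each holding at most one value. Initially $N^2$ cells hold the inputs and the rest are empty. An *exact implementation* is a sequence of instructions of two kinds:

- Copy a value from one cell to another.
- Evaluate some $x^k_{ij}$ from cells holding its arguments in Equation 1, and write it to any cell.

At the end, every $x^N_{ij}$ must be stored. The number of evaluations is $N^3+R$. Index variables are not counted in $S$.

The cache is initially empty and holds at most $C$ of the cells. Every cell named by an instruction must be in the cache. The traffic $Q$ is the number of loads, under any chosen replacement policy. Counting write-backs would at most double it.

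This model covers every program that is correct for all $f$ and handles values only by copying them and applying $f$. To see this, run the program on formal terms. The $x^k_{ij}$ are then distinct, and they are the only subterms of the outputs. Instructions that produce other terms can be deleted.

Our upper bounds also allow $f$ to depend on $(i,j,k)$, which covers loops that skip some updates. Our lower bound never uses the fourth argument of $f$, so it also holds for the three-argument loop of [10].

### 3.1. Upper Bounds

Call $x^k_{kk}$, $x^k_{ik}$ and $x^k_{kj}$ the *pivot values* of the triple $(i,j,k)$. Call the triple *ready* if $d[i,j]$, $d[i,k]$, $d[k,j]$ and $d[k,k]$ all hold their values of iteration $k-1$.

By Equation 1, the pivot values of a ready triple can be evaluated from these four cells, starting with $x^k_{kk}$. All arguments of $x^k_{ij}$ are then available. Thus the procedure in Figure 2 is valid on a ready triple. It changes no matrix cell other than $d[i,j]$.

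```
Update(i, j, k)
1. for v in (x^k_kk, x^k_ik, x^k_kj)
2.     if v is not in the scratch tables, evaluate it into them
3. if i = k or j = k, copy x^k_ij from the tables to d[i,j]
4. else evaluate x^k_ij into d[i,j]
```
Figure 2: Pseudo code for one update

#### 3.1.1. A Three-Pass Order

Define the *pass* of a triple by $p(i,j,k)=[i\le k]+[j\le k]$. An order on triples is *monotone* if $u$ precedes $v$ whenever $u\ne v$ and $u\le v$ in every coordinate.

Suppose that a box is cut into a grid of sub-boxes. Listing the sub-boxes lexicographically, each in a monotone order, gives a monotone order. In particular the *Z-order*, obtained by recursively cutting a cube into eight, is monotone.

**Claim 1:** Cut the range of $k$ into one or more consecutive intervals. Call Update on all triples, sorted first by interval, then by pass, and then by a monotone order. Then every triple is ready when it is called.

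**Proof:** It suffices to establish two precedences for each $(i,j,k)$, each $i'\in\{i,k\}$ and each $j'\in\{j,k\}$:

(a) $(i',j',k-1)$ precedes $(i,j,k)$, if $k>1$.

(b) $(i,j,k)$ precedes $(i',j',k)$, if $(i',j')\ne(i,j)$.

For (a), we have $[i'\le k-1]\le[i\le k]$, and equality implies $i'\le i$. This is clear for $i'=i$. For $i'=k$ the left side is 0, so equality means $i>k$.

For (b), we have $[i\le k]\le[i'\le k]$, and equality implies $i\le i'$. Again this is clear for $i'=i$. For $i'=k$ the right side is 1, so equality means $i\le k$.

The same statements hold for $j$ and $j'$. So in each required pair, the first triple has no larger iteration and no larger pass than the second. If the passes are equal, it is no larger in any coordinate. ■

#### 3.1.2. Recursive and Tiled Implementations

Let $1\le g\le a\le N$ be powers of two. We define a monotone order in three levels.

1. Take the aligned cubes of side $a$ in Z-order.
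2. Cut each along $k$ into $a\times a\times g$ *slabs*, taken in increasing order.
3. Cut each slab into cubes of side $g$, taken lexicographically, each in Z-order.

The implementation Tiled$(a,g)$ traverses this order three times. In traversal $t=0,1,2$ it updates the triples of pass $t$.

There are three scratch tables. The value $x^k_{kk}$ is addressed by $k\bmod g$. For $i\ne k$, the value $x^k_{ik}$ is addressed by $(i\bmod a,\,k\bmod g)$. For $j\ne k$, the value $x^k_{kj}$ is addressed by $(k\bmod g,\,j\bmod a)$. No addresses collide within a slab. The tables are regarded as empty whenever a slab is entered.

Let $b$ be the largest power of two with $7b^2\le C$. Then $21/b\le112/\sqrt C$.

**Theorem 3.1:** Tiled$(a,g)$ is exact, with $S\le3ag$ and $R\le9N^3/a$. Its traffic is at most $21N^3/g$ if $g<b<a$, and at most $112N^3/\sqrt C$ otherwise.

**Proof:** Exactness follows from Claim 1. The tables have $2ag+g\le3ag$ cells. Only pivot values are evaluated more than once. There are $3N^3/(a^2g)$ slab visits, and each evaluates at most $3ag$ pivot values. This bounds $R$.

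An aligned cube whose side $s$ is a power of two is contiguous in the order if $s\le g$ or $s\ge a$. Its updates name at most $3s^2+s$ matrix cells and $2s^2+s$ table cells, hence at most $7s^2$ cells. If $s\le b$, each of these is loaded at most once during a visit to the cube, even under LRU replacement. Therefore

$$Q\le3(N/s)^3\cdot7s^2=21N^3/s.$$

Take $s=g$ if $g<b<a$, and $s=b$ otherwise. ■

In particular, Tiled$(a,a)$ is cache-oblivious and has traffic $O(N^3/\sqrt C)$ for every $C$. Tiled$(1,1)$ uses three extra cells and at most four evaluations per triple.

To avoid recomputation, we move the passes inside the slabs. The implementation Slab$(g)$ takes $a=N$. It completes all three passes on each $N\times N\times g$ slab before starting the next, and keeps the tables between these passes.

**Theorem 3.2:** Slab$(g)$ is exact, with $S\le3Ng$, $R=0$ and $Q\le21N^3/\min(g,b)$.

**Proof:** Apply Claim 1 with intervals of length $g$. Each pivot value belongs to one slab, so it is evaluated once. The traffic count of Theorem 3.1 applies with $s=\min(g,b)$. ■

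#### 3.1.3. A Strip Implementation

One further method is useful when the cache holds several complete rows. It is shown in Figure 3.

```
Strip(h)
1.  for t ← 0 to 1
2.      for each strip I of h consecutive rows, from top to bottom
3.          for k ← 1 to N
4.              I' ← {i ∈ I : i > k} if t = 0, else {i ∈ I : i < k}
5.              if I' is not empty
6.                  evaluate x^k_kk into a first extra cell
7.                  for j ← 1 to N
8.                      if j ≠ k, evaluate x^k_kj into a second extra cell
9.                      for i ∈ I', evaluate x^k_ij into d[i,j]
10.             if t = 1 and k ∈ I, run lines 3-4 of Figure 1 with i = k
```
Figure 3: Pseudo code for the strip implementation

**Theorem 3.3:** If $h$ is a power of two and $3hN\le C$, then Strip$(h)$ is exact, with $S=2$, $R\le2N^3/h$ and $Q=O(N^3/h)$.

**Proof:** Row $i$ undergoes iterations $1,\dots,i-1$ when $t=0$, and iterations $i,\dots,N$ when $t=1$.

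Thus row $k$ reaches iteration $k-1$ when its strip is processed with $t=0$. This happens before any row undergoes iteration $k$. Row $k$ then stays unchanged until line 10 updates it, by which time all other rows have undergone iteration $k$. So lines 6, 8 and 9 find the values of iteration $k-1$ in row $k$.

Line 9 reads its second argument from $d[i,k]$. This is the correct version, because row $i$ is swept from left to right. Line 10 reads only row $k$. Hence the implementation is exact.

Only lines 6 and 8 perform extra evaluations, at most $N$ for each of the $2N^2/h$ choices of $(t,I,k)$. The cache can hold the strip, row $k$ and both extra cells. Each of the $2N/h$ strip visits therefore needs $O(N^2)$ loads. ■

#### 3.1.4. Data Layout Issues

Suppose that a cache line holds $L$ cells, and that $C$ is at least a sufficiently large constant times $L^2$. A cube of side $s\ge L$ in Tiled$(1,1)$ uses four $s\times s$ submatrices and three extra cells. In row-major layout these occupy $O(s^2/L)$ lines. Taking $s=\Theta(\sqrt C)$ gives $O(N^3/(L\sqrt C))$ misses in a fully associative cache, with no change of layout.

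### 3.2. A Lower Bound

Fix any exact implementation, and put

$$W=R+N^2,\qquad n=N/2.$$

The main idea is that keeping a pivot value usually occupies an extra cell. Among the pivot values we consider, at most one per row and one per column can avoid this cost at any time. We count separately the updates that use these exceptions and those that do not.

A *moment* is a state between instructions. The *chain* $(i,j)$ is the sequence $x^0_{ij},\dots,x^N_{ij}$. A value of a chain can be newly produced only from its predecessor. Hence every chain has a stored value at every moment, and the least index stored in a chain never decreases.

Every input cell must be loaded, so $Q\ge N^2\ge C$. Cut the execution into $P\le2Q/C$ *segments*, each with at most $C$ loads. A segment names at most $2C$ cells. Every value that it reads or produces lies in the chain of a value held by one of these cells at its start. So **each segment touches at most $2C$ chains**.

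A *core triple* is a triple $(i,j,k)$ with $k\le n$ and $i,j>n$. There are $n^3$ of them. We associate each with the first evaluation of $x^k_{ij}$, and with the moment just before it. By Equation 1, this evaluation reads

$$\ell_{ik}=x^k_{ik}\quad\text{and}\quad r_{kj}=x^k_{kj}.$$

We call these values the left and right *operands* of *level* $k$. There are $2n^2$ operands, and they lie in distinct chains.

A stored operand is *sole* if no other value of its chain is stored, and *paid* otherwise.

**Lemma 3.1:** Let $k<k'\le n<i$. If $\ell_{ik'}$ is sole at some moment, then $\ell_{ik}$ is not sole at that moment or later. The same holds for $r_{k'j}$ and $r_{kj}$, where $j>n$.

**Proof:** Once $x^{k'}_{ik'}$ is sole, $x^{k'-1}_{ik'}$ is never stored again. Since $k<k'$, this lost value is the second argument of $x^{k'}_{ik}$. So $x^{k'}_{ik}$ is never evaluated from then on.

If $x^k_{ik}$ were sole at that moment or later, its chain could never afterwards reach index $k'$. The output $x^N_{ik}$ would then be missing at the end.

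For right operands, use the fact that $x^{k'-1}_{k'j}$ is the third argument of $x^{k'}_{kj}$. ■

A *stored interval* of an operand is a maximal interval of moments during which it is stored. A *paid interval* is defined in the same way.

**Lemma 3.2:** At every moment, at most $S$ operands are paid and at most $S+N$ are stored. In total there are at most $W$ stored intervals and at most $W$ paid intervals.

**Proof:** Each of the $N^2$ chains occupies a cell, and the chain of a paid operand occupies at least two. So at most $S$ operands are paid. By Lemma 3.1, at most $n$ left operands and $n$ right operands are sole.

A stored interval begins with an evaluation of the operand. Just before a paid interval, the operand is either absent or sole. So a paid interval begins with an evaluation of the operand or of its successor in the chain.

There are $4n^2=N^2$ operands and successors. Every non-input value is evaluated at least once, so these are evaluated at most $N^2+R$ times in total. Each evaluation begins at most one interval of each kind. ■

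**Lemma 3.3:** Let $T$ be the number of core triples whose two operands are both paid at the moment of the triple. Then

$$T\le SW\qquad\text{and}\qquad T^2\le16\,QSW+8\,CW^2.\tag{2}$$

**Proof:** Fix a threshold $\theta\ge0$. A moment is *light for level $k$* if at most $\theta$ operands of level $k$ are paid. A triple counted by $T$ is *light* if its moment is light for its level. Otherwise it is *heavy*.

We first count light triples. In each paid interval, mark the first moment that is light for the operand's level, if there is one. The moment of a light triple lies in one paid interval of each of its operands, and both intervals have marks. Charge the triple to the interval with the later mark, breaking ties arbitrarily.

The later mark lies between the earlier mark and the moment of the triple. It therefore lies in both intervals. So the other operand is among the at most $\theta$ operands of that level that are paid at the later mark. Two operands determine at most one core triple, so each interval is charged at most $\theta$ times.

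There are thus at most $\theta W$ light triples. For $\theta=S$ every triple is light, which gives $T\le SW$.

Now let $\theta>0$, and consider a segment in which $\beta$ paid intervals begin. At most $S+\beta$ operands are ever paid in it. Hence at most $(S+\beta)/\theta$ levels have a heavy triple in the segment. Triples of the same level update distinct chains, so each such level contributes at most $2C$ triples. Summing over segments gives

$$T\le\theta W+\frac{2C(PS+W)}{\theta}.$$

Minimizing over $\theta$ gives $T^2\le8CW(PS+W)$. The result follows from $CP\le2Q$. ■

**Lemma 3.4:** Let $U$ be the number of core triples whose left operand is sole at the moment of the triple. Then

$$U\le\frac{n^3}{8}+8Q+\min\left\{\frac{128\,QC}{N},\;\frac{64\,QS}{N}+64\,Q+\frac{32\,CW}{N}\right\}.\tag{3}$$

The same bound holds for right operands.

**Proof:** Group these triples by the pair $(i,k)$. By Lemma 3.1, the groups of a fixed row $i$ occur one after another, in increasing order of $k$.

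In a given segment, let $w_i$ be the number of touched chains in row $i$. Then $\sum_iw_i\le2C$, and a group of row $i$ has at most $w_i$ triples in the segment. We count three kinds of groups.

*Groups that meet more than one segment.* In each segment and row, only the first and last group can be of this kind. Their total contribution is at most $4CP\le8Q$.

*Groups with at most $n/8$ triples.* There are at most $n^2$ groups, so these contribute at most $n^3/8$.

*The remaining groups.* Each lies in a single segment, in a row with $w_i>n/8$. A segment has at most $16C/n=32C/N$ such rows. A core triple is determined by its row and its right operand.

A segment reads at most $2C$ distinct right operands. By Lemma 3.2, it also reads at most $S+N+\beta'$, where $\beta'$ counts the stored intervals that begin in it. Summing over segments, these groups contribute at most

$$\frac{32C}{N}\min\{2CP,\;P(S+N)+W\}.$$

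Substituting $P\le2Q/C$ gives Equation 3. For right operands, exchange rows and columns. ■

**Theorem 3.4:** Let $c=2^{-14}$. Every exact implementation has $Q\ge cN^3/\sqrt C$, and satisfies at least one of the following, where $W=R+N^2$:

1. $Q\ge cN^3$.
2. $W\cdot\min(S,\sqrt C)\ge cN^3$.
3. $Q\,S\,W\ge cN^6$.
4. $\min(Q,W)\ge cN^4/C$.

**Proof:** The Loomis-Whitney inequality [9] states that a set of triples has at most $m^{3/2}$ elements if each of its three two-coordinate projections has at most $m$. For the core triples of a segment, these projections consist of touched chains. Hence $n^3\le P(2C)^{3/2}\le2^{5/2}Q\sqrt C$, which proves the first statement.

Suppose that all four conditions fail. The failure of 1 gives $Q<cN^3$. The failure of 3, together with $W\ge N^2$, gives $QS<cN^4$. The failure of 4 gives either $QC<cN^4$ or $CW<cN^4$.

In both cases, the minimum in Equation 3 is at most $160cN^3$. Therefore

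$$U\le n^3/8+168cN^3\le n^3/4.$$

The same holds for right operands. Both operands of a core triple are stored at its moment, so $T\ge n^3/2=N^3/16$.

The first part of Equation 2 now gives $SW\ge N^3/16$. Since condition 2 fails, it follows that $W\sqrt C<cN^3$. The second part of Equation 2 then gives

$$\frac{N^6}{256}\le T^2\le(16c+8c^2)N^6<\frac{N^6}{256},$$

a contradiction. ■

### 3.3. Optimality

Each of the four conditions is met by an implementation that we have already seen.

**Theorem 3.5:** The conditions of Theorem 3.4 characterize exact implementations up to constant factors. Specifically, let $S\ge1$, $W\ge N^2$ and $Q\ge N^3/\sqrt C$ satisfy one of conditions 1–4 with $c$ replaced by 1. Then some exact implementation uses $O(S)$ extra cells, $O(W)$ repeated evaluations and $O(Q)$ traffic.

**Proof:** All parameters below are rounded down to powers of two.

Under condition 1, use Figure 1.

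Under condition 2, use Tiled$(a,1)$ with $a=\min(S,b)$. Since $a\le b$, Theorem 3.1 gives traffic $O(N^3/\sqrt C)$. It also gives $O(S)$ extra cells and $O(N^3/a)=O(W)$ repeated evaluations.

Under condition 3, we may assume $Q<N^3$. Use Tiled$(a,g)$ with

$$a=\max(1,N^3/W),\qquad g=\min(a,N^3/Q).$$

Here $a\le N$. Either $a=g=1$ or $ag\le N^6/(QW)\le S$, so the space is $O(S)$. There are $O(W)$ repeated evaluations. If $g=a$, the traffic is $O(N^3/\sqrt C)$. Otherwise $g=\Theta(N^3/Q)$, and the traffic is $O(N^3/\sqrt C+N^3/g)=O(Q)$.

Under condition 4, if $C<3N$ then $Q>N^3/3$, and Figure 1 suffices. Otherwise use Strip$(h)$ with $h=C/(3N)$, and apply Theorem 3.3. ■

## 4. Results for Specific Settings

We now specialize the trade-off to three settings. Parameters are again rounded down to powers of two, and $c=2^{-14}$.

### 4.1. Results without Recomputation

**Theorem 4.1:** Let $C<c^2N^2$ and $S\ge0$. The least traffic of an exact implementation with $R=0$ and at most $S$ extra cells is

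$$\Theta\left(\frac{N^3}{\sqrt C}+\frac{N^4}{S+N}\right).$$

**Proof:** Here $W=N^2$, so conditions 2 and 4 of Theorem 3.4 fail. Each of conditions 1 and 3 gives $Q\ge cN^4/(S+N)$. The same theorem gives $Q\ge cN^3/\sqrt C$.

For the upper bound, use Figure 1 if $S<3N$. Otherwise use Slab$(g)$ with $g=\min(N,S/(3N))$. ■

In this range of $C$, a transformation that only reorders the updates and adds $O(N)$ cells gains at most a constant factor over the original loop.

### 4.2. Results for a Known Cache Size

Fix an integer $K\ge112$, and let $\delta=c/(2K)$. The constants hidden in the next two theorems depend only on $K$.

**Theorem 4.2:** Let $\delta^{-2}\le C\le\delta^2N^2$ and $3\le S\le\delta N\sqrt C$. Among exact implementations with at most $S$ extra cells and $Q\le KN^3/\sqrt C$, the least $R$ is $\Theta(N^3/\rho)$, where

$$\rho=\max\left\{\min(S,\sqrt C),\;S/\sqrt C\right\}.$$

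**Proof:** The bounds on $C$ give $Q\le cN^3/2$ and $Q\le cN^4/(2C)$. So conditions 1 and 4 of Theorem 3.4 fail. Each of conditions 2 and 3 gives $W\ge cN^3/(K\rho)$. Since $\rho\le\delta N$, this is at least $2N^2$. Hence $R\ge W/2=\Omega(N^3/\rho)$.

For the upper bound when $S\le C$, use Tiled$(a,1)$ with $a=\min(S/3,b)$. When $S>C$, use Tiled$(a,b)$ with $a=S/(3b)$, which lies between $b$ and $N$. In both cases $a=\Theta(\rho)$, and Theorem 3.1 gives the required space, recomputation and traffic. ■

This proves the first three rows of Table 1. The last row is attained by Slab$(b)$.

### 4.3. Results for Cache-Oblivious Implementations

**Theorem 4.3:** Let $N\ge\delta^{-2}$ and $3\le S\le\delta^2N^2$. Consider exact implementations with at most $S$ extra cells whose traffic is at most $KN^3/\sqrt C$ for every $7\le C\le N^2$. The least $R$ among them is $\Theta(N^3/\sqrt S)$.

**Proof:** Take $C=\max(S,\delta^{-2})$. Then $C\le\delta^2N^2$ and $S\le C\le\delta N\sqrt C$, so Theorem 4.2 applies. Since $\rho\le\sqrt C\le\sqrt S/\delta$, it gives $R=\Omega(N^3/\sqrt S)$.

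For the upper bound, use Tiled$(a,a)$ with $a=\sqrt{S/3}$. ■

In particular, an exact, optimal cache-oblivious implementation that evaluates each update once needs $\Omega(N^2)$ extra cells. The space of C-GEP is therefore optimal within that class, up to a constant factor. On the other hand, any extra space that tends to infinity with $N$ allows optimal cache-oblivious traffic with only $(1+o(1))N^3$ evaluations.

## 5. Conclusion

We determined, up to constant factors, the trade-off among extra space, recomputation and traffic for the Floyd-Warshall loop nest with a black-box update function and indivisible values. The result measures what is gained by the relaxation of dependencies in [10]. With the relaxation, shortest paths can be computed in place, without repeated updates, and with optimal traffic at all cache sizes. Without it, any two of these properties can be kept, allowing three temporary cells, but not all three.

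We have not optimized the constants or run experiments. It remains open whether the lower bound extends to programs that store encoded combinations of values.
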